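# A direct proof of necessary conditions for multiobjective optimal control problems with free end-time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Euler–Lagrange conditions of Kien, Wong and Yao for multiobjective problems governed by nonconvex differential inclusions with free end-times. The preference is regular and the optimal interval is nondegenerate. The inclusion is measurable in time and integrably sub-Lipschitzian, and it is bounded and Lipschitzian on both sides of each optimal end-time. The proof applies Ekeland's principle to a single penalty function and uses no earlier necessary condition from optimal control or the calculus of variations. The original statement imposes the end-time hypothesis on one side only, although its proof uses both sides. We show by an example that the one-sided statement is false.

**Keywords:** multiobjective optimal control, free end-time, preference, differential inclusion, decoupling, Ekeland's principle.

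## 1 Introduction

Let $\prec$ be a preference in $R^m$. We consider the problem

$$(P)\qquad \text{Minimize } g(a,x(a),b,x(b))$$

over intervals $[a,b]$ and arcs $x\in W^{1,1}([a,b],R^n)$ such that

$$\dot x(t)\in F(t,x(t))\ \text{ a.e. } t\in[a,b],\qquad (a,x(a),b,x(b))\in C.$$

Here $g:R^{2n+2}\to R^m$, $F:R\times R^n\rightrightarrows R^n$ and $C\subset R^{2n+2}$. A pair $([a,b],x)$ satisfying these constraints is a *feasible process*. Write $x^e$ for the extension of $x$ by constants, and put

$$d\big(([a,b],x),([a',b'],y)\big)=|a-a'|+|b-b'|+|x(a)-y(a')|+\|\dot x^e-\dot y^e\|_{L^1}.$$

A feasible process $([a_*,b_*],x_*)$ is a *$W^{1,1}$ local minimizer* if, for some $\epsilon>0$, no feasible process within distance $\epsilon$ of it satisfies $g(a,x(a),b,x(b))\prec g(a_*,x_*(a_*),b_*,x_*(b_*))$.

For $m=1$, Euler–Lagrange conditions for nonconvex inclusions are due to Mordukhovich [13], Ioffe [8] and Vinter and Zheng [16, 17]. Free end-times with measurable data were treated through essential values of the Hamiltonian by Clarke, Loewen and Vinter [6], and later in [18] and [15, Chapter 8]. Zhu [19] and Bellaassali and Jourani [1] studied general preferences on a fixed interval. Kien, Wong and Yao [10, Theorem 4.1] combined general preferences with free end-times.

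The proof in [10] has three layers. It starts from the fixed-time theorem for nonsmooth Bolza problems in [17]. It extends that theorem to free end-times in five steps, which involve two penalizations and a Filippov-type existence theorem. It then reduces (P) to Bolza problems by Ioffe's alternative and treats the two cases separately. The alternative is also the basis of the simplified fixed-time arguments in [9].

The purpose of this paper is to remove all three layers. We replace the inclusion by $\dot x\in F(t,u)$, where $u$ is an independent function. We then minimize approximately one Euclidean norm, which measures the errors in the cost, in the endpoint constraint and in the equation $u=x$. Optimality makes this norm positive, so the normalized errors are defined, and they are the approximate multipliers. The adjoint arc is given by a formula. One pointwise inequality yields both the Euler–Lagrange inclusion and the maximum condition.

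Several ingredients are borrowed. Decoupling $u$ from $x$ by a quadratic penalty is Clarke's idea [4, 5], and a related penalty appears in [16]. Applying Ekeland's principle to a positive function with a shifted target goes back to [3], and its square-root form is familiar from [11]. The level sets are used as in [19, 1, 10], and the end-time variations are those of [15, 18]. Our contribution is to put these devices into one function, with a weight that depends on the velocity. This weight handles unbounded inclusions without truncation, and no trajectory of the original inclusion has to be constructed.

One hypothesis needs a correction. In [10], $F$ is assumed bounded and Lipschitzian only just before $a_*$ and just after $b_*$. However, formulas (12) and (13) of that paper use these properties next to perturbed end-times, which may lie inside $(a_*,b_*)$. Example 4.4 shows that the theorem is false under the one-sided hypothesis. We prove all its conclusions under the two-sided hypothesis, with $a_*<b_*$ as tacitly assumed in [10]. Remark 4.3 records what remains true under the one-sided hypothesis.

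Section 2 collects the tools. Section 3 studies the decoupled problem, and Section 4 passes to the limit.

## 2 Preliminaries and auxiliary results

We write $B$ for the closed Euclidean unit ball, $N_S$ for the limiting normal cone to a closed set $S$, and $\partial$ for the limiting subdifferential. We use three standard tools.

*Ekeland's principle* [7]. Let $(Z,d)$ be a complete metric space, let $\Phi:Z\to[0,\infty)$ be lower semicontinuous, and suppose $\Phi(z^0)\le\epsilon^2$ with $\epsilon>0$. Then there is $z'$ such that $d(z',z^0)\le\epsilon$, $\Phi(z')\le\epsilon^2$ and $\Phi(z')\le\Phi(z)+\epsilon d(z,z')$ for all $z\in Z$.

*Measurable selection* [2, Chapter III]. If $A\subset R\times R^l$ is Lebesgue$\times$Borel measurable, then its projection on $R$ is Lebesgue measurable. On this projection there is a measurable function whose graph lies in $A$.

*Finite-dimensional calculus* [14]. The map $N_S$ has closed graph. If $\psi$ is Lipschitz of rank $K$ on an open set, then on that set $\partial\psi$ has closed graph and nonempty values in $KB$. For such functions, $\partial(\psi_1+\psi_2)\subset\partial\psi_1+\partial\psi_2$ and $\partial(\lambda\psi)=\lambda\partial\psi$ for $\lambda\ge0$. Finally, if $\bar s\in S$ and

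$$\psi(s)-\psi(\bar s)+\epsilon|s-\bar s|+O(|s-\bar s|^2)\ge0\quad\text{for } s\in S \text{ near } \bar s,$$

then Fermat's rule and the sum rule give

$$0\in\partial\psi(\bar s)+N_S(\bar s)+\epsilon B.\tag{1}$$

The following compactness fact is also well known. We include its proof.

**Lemma 2.1** *Let $I$ be a compact interval, and let $p_j\in W^{1,1}(I,R^n)$ be uniformly bounded with $|\dot p_j|\le k\in L^1(I)$. Then a subsequence converges uniformly to some $p\in W^{1,1}(I,R^n)$. Moreover $\dot p(t)\in\operatorname{co}Q(t)$ a.e., where $Q(t)$ is the set of cluster points of $\dot p_j(t)$ along this subsequence.*

**Proof.** The Arzelà–Ascoli theorem gives a uniform limit $p$. It is absolutely continuous because $|p(t')-p(t)|\le\int_t^{t'}k$ for $t<t'$. By Fatou's lemma,

$$\langle p(t')-p(t),h\rangle\le\int_t^{t'}\limsup_j\langle\dot p_j(s),h\rangle\,ds\qquad(h\in R^n).$$

Differentiating, we find for a.e. $t$ that $\langle\dot p(t),h\rangle\le\max_{q\in Q(t)}\langle q,h\rangle$ for all rational $h$, and hence for all $h$. Since $\operatorname{co}Q(t)$ is compact, separation completes the proof. $\square$

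Put $\mathcal L[r]=\{s\in R^m:s\prec r\}$, and let $\overline{\mathcal L}[r]$ be its closure. As in [19, 10], regularity of a preference includes the closedness properties (a) and (b) below.

**Definition 2.2** *The preference $\prec$ is regular at $\bar r$ if*

- (a) *$r\in\overline{\mathcal L}[r]$ for every $r$;*
- (b) *$r\prec s$ implies $\overline{\mathcal L}[r]\subset\mathcal L[s]$;*
- (c) *whenever $r_j\to\bar r$, $\theta_j\to\bar r$, $w_j\in N_{\overline{\mathcal L}[r_j]}(\theta_j)$ and $w_j\to w$, one has $w\in N_{\overline{\mathcal L}[\bar r]}(\bar r)$.*

The Hamiltonian is $H(t,x,p)=\sup\{\langle p,v\rangle:v\in F(t,x)\}$. The set of essential values of a function $f$ at $\tau$ is the interval

$$\operatorname*{ess}_{t\to\tau}f(t)=\Big[\lim_{\sigma\downarrow0}\operatorname*{ess\,inf}_{|t-\tau|\le\sigma}f(t),\ \lim_{\sigma\downarrow0}\operatorname*{ess\,sup}_{|t-\tau|\le\sigma}f(t)\Big].$$

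One-sided essential limits, denoted by $\operatorname{ess\,liminf}$ and $\operatorname{ess\,limsup}$, are defined in the same way.

## 3 The decoupled problem

Fix a $W^{1,1}$ local minimizer $([a_*,b_*],x_*)$ of (P) with $a_*<b_*$. Put

$$e_*=(a_*,x_*(a_*),b_*,x_*(b_*)),\qquad r_*=g(e_*).$$

We assume that $\prec$ is regular at $r_*$ and that the following hypotheses hold for some $\delta>0$, $\beta\ge0$, $k_0>0$ and nonnegative $k_F\in L^1[a_*,b_*]$.

(H1) $g$ is Lipschitz of rank $k_g$ near $e_*$, and $C$ is closed.

(H2) $F$ is Lebesgue$\times$Borel measurable with nonempty values, and $\operatorname{Gph}F(t,\cdot)$ is closed.

(H3) For a.e. $t\in[a_*,b_*]$, all $N\ge0$ and all $x,x'\in x_*(t)+\delta B$,

$$F(t,x')\cap(\dot x_*(t)+NB)\subset F(t,x)+(k_F(t)+\beta N)|x'-x|B.$$

(H4) For $\tau\in\{a_*,b_*\}$, a.e. $t\in[\tau-\delta,\tau+\delta]$ and all $x,x'\in x_*(\tau)+\delta B$,

$$F(t,x)\subset k_0B,\qquad F(t,x')\subset F(t,x)+k_0|x'-x|B.$$

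Condition (H3) is the integrable sub-Lipschitzian property of [12]. In [10] the ball of radius $N$ is centred at $x_*(t)$. The two forms are equivalent, as one sees by adding $\beta|\dot x_*-x_*|$ to $k_F$.

Let $I=[a_*-\delta,b_*+\delta]$ and $u_*=x_*^e$. By (H4) and measurable selection, $x_*$ extends to an arc $\bar x\in W^{1,1}(I,R^n)$ with $\dot{\bar x}(t)\in F(t,u_*(t))$ a.e. Set $k_F=0$ outside $[a_*,b_*]$ and define

$$\kappa(t,v)=1+k_0+k_F(t)+\beta|v-\dot{\bar x}(t)|,$$

$$G(t)=\{(u,v):\ |u-u_*(t)|\le\delta/2,\ v\in F(t,u)\}.$$

By (H2), $G$ has closed values and measurable graph. By (H3) and (H4), for a.e. $t\in I$,

$$\operatorname{dist}(v,F(t,u'))\le\kappa(t,v)|u'-u|\quad\text{if }(u,v)\in G(t),\ |u'-u_*(t)|\le\delta.\tag{2}$$

We work in the Banach space of tuples

$$z=(a,b,x,u,c,\theta)\in R^2\times W^{1,1}(I,R^n)\times L^1(I,R^n)\times R^{2n+2}\times R^m$$

with the norm $\|z\|=|a|+|b|+\|x\|_\infty+\|\dot x\|_{L^1}+\|u\|_{L^1}+|c|+|\theta|$. Put $\bar z=(a_*,b_*,\bar x,u_*,e_*,r_*)$. Choose $\rho>0$ so small that $\|z-\bar z\|\le\rho$ implies the following: $a<b$, $[a,b]\subset I$, $c$ lies in the neighborhood in (H1), and $([a,b],x)$ lies in the neighborhood in which $x_*$ is optimal.

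Let $\epsilon_j=2^{-j}$. Throughout, $j$ is sufficiently large. By Definition 2.2(a), there is $r_j\prec r_*$ with $|r_j-r_*|\le\epsilon_j^2$. By (a) and (b), the set $\Omega_j=\overline{\mathcal L}[r_j]$ satisfies $r_j\in\Omega_j\subset\mathcal L[r_*]$. Let

$$Z_j=\{z:\ \|z-\bar z\|\le\rho,\ c\in C,\ \theta\in\Omega_j,\ (u(t),\dot x(t))\in G(t)\text{ a.e. in }I\}.$$

For $z\in Z_j$, put $e(z)=(a,x(a),b,x(b))$ and

$$\Psi(z)=\int_a^b\kappa(t,\dot x(t))\,|x(t)-u(t)|^2dt,\qquad \Phi(z)=\Big(|g(c)-\theta|^2+|e(z)-c|^2+\Psi(z)\Big)^{1/2}.$$

The function $\Phi$ is finite. Passing to a.e. convergent subsequences shows that $Z_j$ is closed and, by Fatou's lemma, that $\Phi$ is lower semicontinuous.

Moreover, **$\Phi$ is positive on $Z_j$**. Indeed, if $\Phi(z)=0$, then $u=x$ a.e. on $[a,b]$, $e(z)=c\in C$ and $g(e(z))=\theta\prec r_*$. Thus $([a,b],x)$ is feasible and contradicts optimality.

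At the point $(a_*,b_*,\bar x,u_*,e_*,r_j)\in Z_j$ we have $\Phi\le\epsilon_j^2$. Ekeland's principle therefore gives $z_j=(a_j,b_j,x_j,u_j,c_j,\theta_j)\in Z_j$ such that

$$\|z_j-\bar z\|\le2\epsilon_j,\qquad 0<\phi_j:=\Phi(z_j)\le\epsilon_j^2,\qquad \Phi(z)-\phi_j+\epsilon_j\|z-z_j\|\ge0\ \ (z\in Z_j).\tag{3}$$

For large $j$ we thus have $\|z_j-\bar z\|<\rho$, and $|x_j-u_*|<\delta/2$ on $[a_j,b_j]$.

Define the normalized errors

$$\mu_j=\frac{g(c_j)-\theta_j}{\phi_j},\qquad \zeta_j=(-\xi_j,\alpha_j,\eta_j,-\gamma_j)=\frac{e(z_j)-c_j}{\phi_j},\qquad y_j=\frac{x_j-u_j}{\phi_j}\mathbf 1_{[a_j,b_j]}.$$

With $\kappa_j(t)=\kappa(t,\dot x_j(t))$, they satisfy

$$|\mu_j|^2+|\zeta_j|^2+\int_I\kappa_j|y_j|^2dt=1.\tag{4}$$

Define the arc $p_j$ on $I$ by

$$\dot p_j=\kappa_jy_j,\qquad p_j(b_j)=\gamma_j.$$

**Theorem 3.1** *Under the assumptions of this section, the following statements hold for all large $j$.*

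(A) *$\mu_j\in N_{\Omega_j}(\theta_j)+\epsilon_jB$ and $\zeta_j\in\partial\langle\mu_j,g\rangle(c_j)+N_C(c_j)+\epsilon_jB$.*

(B) *$|p_j(a_j)-\alpha_j|\le\epsilon_j$.*

(C) *For a.e. $t\in[a_j,b_j]$, the point $(u_j(t),\dot x_j(t))$ minimizes over $G(t)$ the function*

$$f_j(t,u,v)=\frac{\kappa(t,v)}{2\phi_j}|x_j(t)-u|^2-\langle p_j(t),v\rangle+2\epsilon_j\big(|u-u_j(t)|+|v-\dot x_j(t)|\big).$$

(D) *With $K=1+4k_0+\delta$,*

$$\operatorname*{ess\,liminf}_{t\downarrow b_j}H(t,x_j(b_j),\gamma_j)-K\epsilon_j\le\eta_j\le\operatorname*{ess\,limsup}_{t\uparrow b_j}H(t,u_j(t),\gamma_j)+\epsilon_j,$$

$$\operatorname*{ess\,liminf}_{t\uparrow a_j}H(t,x_j(a_j),\alpha_j)-K\epsilon_j\le\xi_j\le\operatorname*{ess\,limsup}_{t\downarrow a_j}H(t,u_j(t),\alpha_j)+\epsilon_j.$$

**Proof.** Fix $j$. The constants in the $O$-terms may depend on $j$. Insert the inequality $\Phi-\phi_j\le(\Phi^2-\phi_j^2)/(2\phi_j)$ into (3) and expand the squares. For $z\in Z_j$ this gives

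$$\begin{aligned}0\le{}&\langle\mu_j,g(c)-g(c_j)-\theta+\theta_j\rangle+\langle\zeta_j,e(z)-e(z_j)-c+c_j\rangle+\frac{\Psi(z)-\Psi(z_j)}{2\phi_j}\\&+\epsilon_j\|z-z_j\|+O\big(|e(z)-e(z_j)|^2+|c-c_j|^2+|\theta-\theta_j|^2\big).\end{aligned}\tag{5}$$

We apply (5) to four kinds of small variations of $z_j$.

*Step 1.* Vary only $\theta\in\Omega_j$, and then only $c\in C$. Rule (1) gives (A).

*Step 2.* Replace $x_j$ by $x_j+h$, where $h\in R^n$ is constant. Then

$$0\le\Big\langle\alpha_j-\gamma_j+\int_{a_j}^{b_j}\dot p_j\,dt,\ h\Big\rangle+\epsilon_j|h|+O(|h|^2).$$

The vector paired with $h$ is $\alpha_j-p_j(a_j)$, so (B) follows.

*Step 3.* Suppose that (C) fails. By measurable selection, there are a set $E_0\subset[a_j,b_j]$ of positive measure, a number $\nu>0$, and a measurable selection $(u,v)$ of $G$ on $E_0$ such that

$$f_j(t,u(t),v(t))\le f_j(t,u_j(t),\dot x_j(t))-\nu\qquad(t\in E_0).$$

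After shrinking $E_0$, we may assume that $\kappa(t,v(t))$, $\kappa_j(t)$ and $|v(t)-\dot x_j(t)|$ are bounded on $E_0$.

Take $E\subset E_0$ of small measure $s$. Replace $(u_j,\dot x_j)$ by $(u,v)$ on $E$, keeping the value of the arc at $a_j$. The new arc is $x_j+h$, where $h(a_j)=0$, $\dot h=(v-\dot x_j)\mathbf 1_E$ and $\|h\|_\infty=O(s)$. The resulting point $z$ belongs to $Z_j$, and

$$\|z-z_j\|\le2\int_E\big(|u-u_j|+|v-\dot x_j|\big)dt,$$

$$\frac{\Psi(z)-\Psi(z_j)}{2\phi_j}=\int_{a_j}^{b_j}\langle\dot p_j,h\rangle dt+\int_E\frac{\kappa(t,v)|x_j-u|^2-\kappa_j|x_j-u_j|^2}{2\phi_j}dt+O(s^2).$$

Integration by parts gives

$$\langle\zeta_j,e(z)-e(z_j)\rangle+\int_{a_j}^{b_j}\langle\dot p_j,h\rangle dt=-\int_E\langle p_j,v-\dot x_j\rangle dt.$$

Hence (5) implies

$$0\le\int_E\big[f_j(t,u,v)-f_j(t,u_j,\dot x_j)\big]dt+O(s^2)\le-\nu s+O(s^2),$$

which is impossible for small $s$. This proves (C).

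*Step 4.* For large $j$ we have $|b_j-b_*|<\delta$ and $|u_*(b_j)-x_*(b_*)|<\delta/2$. By (H4), all velocities in $G(t)$ then have norm at most $k_0$, for a.e. $t$ near $b_j$.

First replace $b_j$ by $b_j-s$, with $s>0$ small. This does not increase $\Psi$, so (5) gives

$$\eta_js\le\int_{b_j-s}^{b_j}\langle\gamma_j,\dot x_j(t)\rangle dt+\epsilon_js+O(s^2).$$

Since $\dot x_j(t)\in F(t,u_j(t))$, the upper bound for $\eta_j$ follows.

Next replace $b_j$ by $b_j+s$. On $(b_j,b_j+s)$, replace $u_j$ by the constant $x_j(b_j)$, and replace $\dot x_j$ by a measurable $v(t)\in F(t,x_j(b_j))$ with $\langle\gamma_j,v(t)\rangle=H(t,x_j(b_j),\gamma_j)$. Leave the arc unchanged for $t\le b_j$. Then $z\in Z_j$, $\|z-z_j\|\le Ks$ and $\Psi(z)-\Psi(z_j)=O(s^2)$. Now (5) gives

$$\int_{b_j}^{b_j+s}H(t,x_j(b_j),\gamma_j)dt\le\eta_js+K\epsilon_js+O(s^2),$$

and the lower bound follows.

The same two variations at $a_j$, with the arc unchanged for $t\ge a_j$, give the bounds for $\xi_j$. $\square$

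## 4 Necessary conditions for the multiobjective problem

**Theorem 4.1** *Let $([a_*,b_*],x_*)$ be a $W^{1,1}$ local minimizer of (P) with $a_*<b_*$. Assume that $\prec$ is regular at $r_*=g(e_*)$ and that (H1)–(H4) hold, with (H4) in the two-sided form of Section 3. Then there are $p\in W^{1,1}([a_*,b_*],R^n)$, $w\in N_{\overline{\mathcal L}[r_*]}(r_*)$ with $|w|=1$, and real numbers $\lambda\ge0$, $\xi$, $\eta$ such that*

- (i) $\lambda+\|p\|_\infty=1$;
- (ii) $\dot p(t)\in\operatorname{co}\{\alpha:(\alpha,p(t))\in N_{\operatorname{Gph}F(t,\cdot)}(x_*(t),\dot x_*(t))\}$ *for a.e.* $t\in[a_*,b_*]$;
- (iii) $(-\xi,p(a_*),\eta,-p(b_*))\in\lambda\partial\langle w,g\rangle(e_*)+N_C(e_*)$;
- (iv) $\langle p(t),\dot x_*(t)\rangle=H(t,x_*(t),p(t))$ *for a.e.* $t\in[a_*,b_*]$;
- (v) $\xi\in\operatorname{ess}_{t\to a_*}H(t,x_*(a_*),p(a_*))$ *and* $\eta\in\operatorname{ess}_{t\to b_*}H(t,x_*(b_*),p(b_*))$.

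**Proof.** We let $j\to\infty$ in Theorem 3.1.

*Step 1 (compactness).* By (3), the function $\sum_j|\dot x_j-\dot{\bar x}|$ is integrable. Hence $\dot x_j\to\dot{\bar x}$ a.e., and $1\le\kappa_j\le\hat\kappa$ for some $\hat\kappa\in L^1(I)$. By (4) and the Cauchy–Schwarz inequality, $\|p_j\|_\infty\le1+\|\hat\kappa\|_{L^1}^{1/2}$.

For a.e. $t\in[a_j,b_j]$, inequality (2) provides $v\in F(t,x_j(t))$ with $|v-\dot x_j(t)|\le\kappa_j(t)\phi_j|y_j(t)|$. Testing (C) at $(x_j(t),v)$, we obtain

$$\tfrac12\kappa_j\phi_j|y_j|^2\le(|p_j|+2\epsilon_j)\kappa_j\phi_j|y_j|+2\epsilon_j\phi_j|y_j|.$$

Since $\kappa_j\ge1$, it follows that

$$|y_j|\le2|p_j|+8\epsilon_j\quad\text{a.e.}\tag{6}$$

In particular, there is a constant $M$, independent of $j$, such that

$$|\dot p_j|\le M\hat\kappa\ \text{ a.e. on }I,\qquad |u_j-x_j|\le M\phi_j\ \text{ a.e. on }[a_j,b_j].\tag{7}$$

By Lemma 2.1 and (4), we may pass to a subsequence along which $p_j\to p$ uniformly, $\mu_j\to\mu$ and $\zeta_j\to\zeta$. By (B), the limit $\zeta$ has the form $(-\xi,p(a_*),\eta,-p(b_*))$.

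*Step 2 (conditions (ii) and (iv)).* Fix $t\in(a_*,b_*)$ outside a suitable null set, and omit it from the notation. For large $j$ we have $t\in[a_j,b_j]$. Also $(u_j,\dot x_j)\to(x_*,\dot x_*)$ by (7). In (C), use the estimates

$$\kappa(t,v)\le\kappa_j+\beta|v-\dot x_j|,\qquad |x_j-u|^2\le2M^2\phi_j^2+2|u-u_j|^2.$$

With $\epsilon_j'=2\epsilon_j+\beta M^2\phi_j\to0$, they give, for all $(u,v)\in G(t)$,

$$\langle\dot p_j,u-u_j\rangle+\langle p_j,v-\dot x_j\rangle\le\epsilon_j'\big(|u-u_j|+|v-\dot x_j|\big)+\frac{\kappa_j+2\beta|v-\dot x_j|}{2\phi_j}|u-u_j|^2.\tag{8}$$

For large $j$, the sets $G(t)$ and $\operatorname{Gph}F(t,\cdot)$ coincide near $(u_j,\dot x_j)$. Thus (8) and (1) yield

$$(\dot p_j,p_j)\in N_{\operatorname{Gph}F(t,\cdot)}(u_j,\dot x_j)+2\epsilon_j'B.$$

Every cluster point $\alpha$ of $\dot p_j(t)$ therefore satisfies $(\alpha,p(t))\in N_{\operatorname{Gph}F(t,\cdot)}(x_*(t),\dot x_*(t))$. Lemma 2.1 gives (ii).

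Now let $v\in F(t,x_*(t))$. By (2), there are $v_j\in F(t,u_j(t))$ with $v_j\to v$. Put $(u_j,v_j)$ into (8) and let $j\to\infty$. We get $\langle p(t),v-\dot x_*(t)\rangle\le0$, which proves (iv).

*Step 3 (condition (v)).* Put $H_*(t)=H(t,x_*(b_*),p(b_*))$. By (H4), for a.e. $t$ near $b_*$, all $u\in x_*(b_*)+\delta B$ and all $q\in R^n$,

$$|H(t,u,q)-H_*(t)|\le k_0|q-p(b_*)|+k_0|p(b_*)|\,|u-x_*(b_*)|.$$

We have $\gamma_j\to p(b_*)$ and $x_j(b_j)\to x_*(b_*)$. By (7), also $\operatorname{ess\,limsup}_{t\uparrow b_j}|u_j(t)-x_*(b_*)|\to0$. For each small $\sigma>0$, the points $b_j$ eventually lie in $(b_*-\sigma,b_*+\sigma)$. Hence (D) gives

$$\operatorname*{ess\,inf}_{|t-b_*|\le\sigma}H_*(t)\le\eta\le\operatorname*{ess\,sup}_{|t-b_*|\le\sigma}H_*(t).$$

Letting $\sigma\downarrow0$ proves the assertion for $\eta$. The proof for $\xi$ is identical.

*Step 4 (conditions (i) and (iii)).* The sum rule gives

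$$\partial\langle\mu_j,g\rangle(c_j)\subset\partial\langle\mu,g\rangle(c_j)+k_g|\mu_j-\mu|B,$$

and these sets are uniformly bounded. Passing to the limit in (A), with the help of Definition 2.2(c), we obtain

$$\mu\in N_{\overline{\mathcal L}[r_*]}(r_*),\qquad \zeta\in\partial\langle\mu,g\rangle(e_*)+N_C(e_*).$$

Put $\lambda=|\mu|$. If $\lambda>0$, take $w=\mu/\lambda$, and (iii) follows.

If $\lambda=0$, any unit vector $w\in N_{\overline{\mathcal L}[r_*]}(r_*)$ will do, so we only need to show that one exists. Optimality excludes $r_*\prec r_*$, and so $r_*\notin\Omega_j$. Let $\pi_j$ be a nearest point to $r_*$ in $\Omega_j$. Then $\pi_j\to r_*$ and $(r_*-\pi_j)/|r_*-\pi_j|\in N_{\Omega_j}(\pi_j)$. By Definition 2.2(c), any cluster point of these unit vectors can serve as $w$.

Finally, suppose that $\lambda=0$ and $p=0$ on $[a_*,b_*]$. Then (v) gives $\xi=\eta=0$, so $\zeta=0$. Also $\max_{[a_j,b_j]}|p_j|\to0$, so (6) gives $\int_I\kappa_j|y_j|^2dt\to0$. All three terms in (4) then tend to zero, a contradiction. Hence $\lambda+\|p\|_\infty>0$. Dividing $\lambda,p,\xi,\eta$ by this number gives (i) and preserves (ii)–(v). $\square$

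The scalar and Pareto cases follow at once.

**Corollary 4.2** *Let $r\prec s$ mean that $r-s\in R^m_-$ and $r\ne s$. Let $([a_*,b_*],x_*)$ be a $W^{1,1}$ local minimizer with $a_*<b_*$, and assume (H1)–(H4). Then (i)–(v) hold with some $w\in R^m_+$ such that $\sum_iw_i=1$. In particular, $w=1$ when $m=1$.*

**Proof.** Here $\overline{\mathcal L}[r]=r+R^m_-$. Its normal cones lie in $R^m_+$, and the normal cone at $r$ equals $R^m_+$. Thus $\prec$ is regular. Apply Theorem 4.1 and rescale. $\square$

**Remark 4.3** Suppose that (H4) is assumed only on $[a_*-\delta,a_*]$ and $[b_*,b_*+\delta]$, as printed in [10]. The construction of $z_j$ and statements (A)–(C) are unaffected, since only (D) and its consequence (v) use the inner sides. The proof therefore still gives (ii)–(iv), with a unit normal $w$ and $(\lambda,p,\xi,\eta)\ne0$.

The following example shows that this weaker nontriviality condition cannot be improved to (i) under the one-sided hypothesis, even if (v) is discarded.

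**Example 4.4** Let $m=n=1$ with the usual order. Let $F(t,x)=\{f(t)\}$, where

$$f(t)=-\frac1{2\sqrt{-t}}\ \text{ for }-1\le t<0,\qquad f(t)=0\ \text{ otherwise}.$$

Take $g(a,y,b,y')=y$ and

$$C=\{(a,y,b,y'):\ a=-1,\ \ b+2(y'-y+1)^2+(y-1)^2\le0\}.$$

Every trajectory on $[-1,b]$ satisfies $x(b)-x(-1)+1=\sqrt{\max\{-b,0\}}$. The endpoint constraint therefore reads

$$|b|+(x(-1)-1)^2\le0.$$

So $x_*(t)=\sqrt{-t}$ on $[-1,0]$ is the only feasible process, and it is a minimizer. Hypotheses (H1)–(H3) hold with $k_F=0$ and $\beta=0$. The one-sided form of (H4) holds because $F=\{0\}$ outside $[-1,0]$.

At $e_*=(-1,1,0,0)$ we have $N_C(e_*)=R\times\{0\}\times R_+\times\{0\}$, and necessarily $w=1$. Condition (ii) makes $p$ constant, while (iii) gives $p(-1)=\lambda$ and $p(0)=0$. Thus $\lambda=0$ and $p=0$, contrary to (i).

The assumption $a_*<b_*$ is also needed. If degenerate intervals are admitted, take $F=\{0\}$, $C=R^4$ and $g=b-a$. Every process with $a_*=b_*$ is then optimal. Condition (iii) gives $p=0$ and $\eta=\lambda$, while (v) gives $\eta=0$. Again (i) fails.
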